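# A fourth gap of learning: Gaussian mean-field posteriors on shallow networks with convex activations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far tighter Jensen bounds can take variational learning under model misspecification. We work in the setting of the neural-network experiments of Masegosa (2019): scalar regression, a Gaussian likelihood of variance $\sigma^2$, one hidden layer and a Gaussian mean-field posterior. For every convex activation and every width, we prove an inequality, sharp up to a constant factor, which prevents the predictive density from having two tall peaks far apart.

For ReLU and softplus networks of unrestricted width, and data with bounded second moments, we then determine the best expected code-length up to $O(\ln\ln(1/\sigma))$. When the data lie around $k$ bounded, separated curves with Gaussian noise of level $\sigma$, the best excess code-length is $(1-\lambda_1)\ln(1/\sigma)+O(1)$, where $\lambda_1$ is the weight of the likeliest curve. Ensembles of $k$ networks bring it arbitrarily close to zero. For two equally likely curves, the best mean-field posterior that minimizes one of Masegosa's population second-order bounds, to a fixed tolerance above one nat, has excess $3\ln(1/\sigma)+O(1)$. Better objectives can thus lower the coefficient from $3$ to $1/2$, and no further.

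## 1 Introduction

A learner whose model class is wrong can still predict well by averaging over it. Masegosa (2019) formulates this as the search for a distribution $\rho$ over parameters which minimizes the expected code-length of a Bayesian mixture code,

$$
\bar L(\rho)=\mathbb E_{\nu}\Big[\ln\frac1{p_\rho(y|x)}\Big],\qquad p_\rho(y|x)=\mathbb E_{\rho(\theta)}[p(y|x,\theta)],
$$

where $\nu$ is the data distribution. He identifies three obstacles: the Kullback-Leibler gap, the Jensen gap and the PAC-Bayes gap. To reduce the Jensen gap he introduces second-order Jensen bounds, from which he derives a variational method and an ensemble method. Later work has given other bounds or dispensed with them (Futami et al., 2021; Morningstar et al., 2022; Lai & Yao, 2024).

One of his experiments suggests a further obstacle. In his Figure 6 the data lie around two sinusoids, and the model is a softplus network with one hidden layer. With the same Jensen bound, the ensemble method reaches a test log-likelihood of $-4.00$ and the Gaussian mean-field method reaches $-8.54$. Could a wider network, more data or a better bound always remove such a difference?

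We show in this work that they cannot. Let $q$ be the predictive density, at any input, of a Gaussian mean-field posterior on a one-hidden-layer network with a convex activation and noise level $\sigma$. Our main result, Theorem 1, states that

$$
|y-m|\,q(y)\le 30\sqrt{\ln\frac{e}{\sigma q(m)}}\qquad\text{whenever } q(y)\le q(m).
$$

So, once the code has a peak of height of order $1/\sigma$, its height at unit distance from that peak is bounded, whatever the width.

For ReLU and softplus networks, and data with finite second moments, we give a nearly matching construction. The best mean-field code is then essentially a point prediction followed by a universal integer code for the residual (Theorem 2).

We next consider data around $k$ bounded, separated curves, and find the optimal excess code-length up to a bounded term (Theorems 3 and 4). For two equally likely curves and unrestricted width, the values are as follows.

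| Posteriors considered | No restriction on the family | Gaussian mean-field |
|---|---|---|
| All | $0$ | $\frac12\ln(1/\sigma)+O(1)$ |
| Minimizers of a population second-order bound, to a fixed tolerance above one nat | $2\ln(1/\sigma)+O(1)$ | $3\ln(1/\sigma)+O(1)$ |

The lower bound in the upper right entry holds for every mean-field posterior. It therefore applies to every objective, prior and sample size.

## 2 Background

Throughout, $N$ is a standard normal variable, $\gamma$ and $\Phi$ are its density and distribution function, and $\gamma_s(t)=\gamma(t/s)/s$. The letter $C$ denotes absolute constants. For $0<t\le1$ we write

$$
\ell(t)=\sqrt{\ln(e/t)}.
$$

Note that $\ell\ge1$, that $\ell$ is decreasing, and that $t\,\ell(t)$ is increasing.

### 2.1 Jensen Bounds

The first-order Jensen bound on $\bar L(\rho)$ is $\bar L_J(\rho)=\mathbb E_\nu\mathbb E_\rho[-\ln p(y|x,\theta)]$.

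For a datum $(x,y)$, let $P=p(y|x,\theta)$ with $\theta\sim\rho$. Let $\mu$ be its mean, and let $p_{\max}$ be its supremum, either over all parameters or over the support of $\rho$. The second-order bounds of Masegosa (2019, Equations 11 and 16), which build on Liao & Berg (2019), subtract from $\bar L_J$ the $\nu$-expectation of one of the terms

$$
\frac{\operatorname{Var}P}{2p_{\max}^2},\qquad\Big(\frac{\ln(\mu/p_{\max})}{(p_{\max}-\mu)^2}+\frac1{\mu(p_{\max}-\mu)}\Big)\operatorname{Var}P .
$$

The second term is read as zero if $\mu=p_{\max}$. We write $\bar L_{J^2}$ for either bound. Both terms are nonnegative, and both are at most one because $\operatorname{Var}P\le\mu(p_{\max}-\mu)$. Hence

$$
\bar L_J(\rho)-1\le\bar L_{J^2}(\rho)\le\bar L_J(\rho). \tag{1}
$$

### 2.2 Convex Functions of Gaussian Vectors

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. The inequality of Ehrhard (1983) states that, for convex sets $A,B$ of positive measure and $0<t<1$,

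$$
\Phi^{-1}\big(\mathbb P(Z\in tA+(1-t)B)\big)\ge t\,\Phi^{-1}\big(\mathbb P(Z\in A)\big)+(1-t)\,\Phi^{-1}\big(\mathbb P(Z\in B)\big).
$$

We need three standard consequences. The third is a form of the small deviation inequality of Paouris & Valettas (2018).

**Lemma 1.** *Let $X=F(Z)$, where $F:\mathbb R^n\to\mathbb R$ is convex.*

*(a) If $p=\mathbb P(X\le\tau)>0$, the law of $X$ has a density on $(\tau,\infty)$, which is at most $\ell(p)/(t-\tau)$ at the point $t$.*

*(b) To the right of any median, $X$ has a nonincreasing density.*

*(c) If $\mathbb EX=0$ and $\operatorname{Var}X\le V^2$, then $\mathbb P(X\le-t)\le CV^3/t^3$ for all $t>0$.*

*Proof.* The claims are trivial if $F$ is constant. Otherwise $F$ is unbounded above, so $\psi(t)=\Phi^{-1}(\mathbb P(X\le t))$ is never $+\infty$. Ehrhard's inequality, applied to the sublevel sets of $F$, shows that $\psi$ is concave where it is finite. On the interior of that interval, $X$ has density $\gamma(\psi)\psi'$.

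For (a), we have $\psi'(t)\le(\psi(t)-\psi(\tau))/(t-\tau)$ and $-\psi(\tau)\le\sqrt{2\ln(1/p)}$. Thus $t-\tau$ times the density is at most $\gamma(1)+\gamma(0)\sqrt{2\ln(1/p)}\le\ell(p)$.

For (b), we have $\psi\ge0$ to the right of a median, so both $\gamma(\psi)$ and $\psi'$ are nonincreasing there.

For (c), Chebyshev's inequality gives $\psi(-2V)\le-2/3$ and $\psi(2V)\ge2/3$. By concavity, $\psi(-t)\le-t/(3V)$ for $t\ge2V$. This Gaussian tail bound implies the claim. □

## 3 The learning problem

The data are pairs $(x,y)\in\mathbb R^d\times\mathbb R$ drawn from $\nu$. The learner uses the model

$$
p(y|x,\theta)=\gamma_\sigma\big(y-f_\theta(x)\big),\qquad f_\theta(x)=b+\sum_{j=1}^J a_j\,\varphi(w_j\cdot x+b_j),
$$

and may choose any finite width $J$. We consider three families of mixture distributions:

- $\mathcal A$ contains all distributions over $\theta$.
- $\mathcal M$ contains the *mean-field posteriors*, under which the coordinates of $\theta$ are independent Gaussians. Zero variances are allowed.
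- $\mathcal M_E$ contains the mixtures of $E$ members of $\mathcal M$. It includes all ensembles of $E$ networks.

Our main inequality needs only the first of the next two assumptions. Our constructions use the second, which is stronger.

**Assumption 1.** *The activation $\varphi:\mathbb R\to\mathbb R$ is convex.*

**Assumption 2.** *The activation is the ReLU $z^+$ or the softplus $\ln(1+e^z)$, and $\mathbb E_\nu[|x|^2+y^2]<\infty$.*

Let $H(\nu)$ be the conditional differential entropy of $y$ given $x$. When it is finite, the best excess code-length in a family $\mathcal Q$ is

$$
\Gamma(\mathcal Q)=\inf_{\rho\in\mathcal Q}\bar L(\rho)-H(\nu).
$$

Thus $\Gamma(\mathcal A)$ is Masegosa's Kullback-Leibler gap. We call $\Gamma(\mathcal M)-\Gamma(\mathcal A)$ the **mean-field gap**.

It is convenient to define $\bar L$ and $\bar L_J$ for any *random predictor* $\Psi(x,\zeta)$, where $\zeta$ is independent of the data, by putting $\Psi$ in the place of $f_\theta$.

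**Lemma 2.** *If $\mathbb E_\nu[y^2]<\infty$ and $\Psi_n\to\Psi$ in $L^2$, then $\bar L(\Psi_n)\to\bar L(\Psi)$ and $\bar L_J(\Psi_n)\to\bar L_J(\Psi)$.*

*Proof.* Since $\gamma_\sigma$ is Lipschitz, the predictive densities $p_n(y|x)$ converge in $\nu$-probability to that of $\Psi$, which is positive. By Jensen's inequality,

$$
0\le-\ln\big(\sigma\sqrt{2\pi}\,p_n(y|x)\big)\le\frac{\mathbb E_\zeta(y-\Psi_n)^2}{2\sigma^2}.
$$

The right side converges in $L^1(\nu)$. This gives the second claim, and also the uniform integrability needed for the first. □

Hornik (1991, Theorem 1) proves that one-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of every finite measure on a Euclidean space. As $z^+-(z-1)^+$ is such an activation, the same holds for ReLU networks. Moreover, $t^{-1}\ln(1+e^{tz})\to z^+$ uniformly as $t\to\infty$, and rescaling the weights preserves $\mathcal M$.

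By Lemma 2, our constructions under Assumption 2 may therefore use ReLU units, and may add any bounded measurable function of $x$ to the output. The same lemma allows us to perturb them so that all variances are positive.

## 4 The mean-field gap

### 4.1 The two-peak inequality

**Theorem 1.** *Under Assumption 1, let $\rho\in\mathcal M$, fix an input $x$, and let $q=p_\rho(\cdot|x)$. For all $y,m\in\mathbb R$ with $q(y)\le q(m)$,*

$$
|y-m|\,q(y)\le30\,\ell\big(\sigma q(m)\big). \tag{2}
$$

For fixed output weights, the network is a difference of two independent convex functions of Gaussian variables. We draw one network conditioned on the lower output and another conditioned on the upper output. Either the positive part is much larger in the upper network, or the negative part is much larger in the lower one. In each case Lemma 1(a) bounds one of the two densities. The difficulty is that the output weights are random, so the two networks do not split their units into the same positive and negative parts. Step 3 controls the resulting error.

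*Proof.* **Step 1: conditioning.** Put $u_j=\varphi(w_j\cdot x+b_j)$ for $j\ge1$. Absorb the output bias and the noise by setting $u_0=1$ and $a_0=b+\sigma N$. Then $q$ is the density of $Y=\langle a,u\rangle$. The $a_j$ are independent Gaussians with means $\alpha_j$ and standard deviations $s_j$. They are independent of $u$, and $s_0\ge\sigma$.

Writing $su$ for the coordinatewise product, define

$$
S(u)=|su|\ge\sigma,\qquad n_y(u)=\frac{y-\langle\alpha,u\rangle}{S(u)},\qquad k_y(u)=\frac{\gamma(n_y(u))}{S(u)}\le\frac1\sigma,
$$

$$
F_a(u)=\sum_{j\ge1}a_j^+u_j,\qquad G_a(u)=\sum_{j\ge1}a_j^-u_j .
$$

Thus $q(y)=\mathbb E\,k_y(u)$. We use two descriptions of the conditional law given $Y=y$.

(i) The pair $\big((a_j)_{j\ge1},u\big)$ has density $\gamma_{s_0}\big(y-\alpha_0-F_a(u)+G_a(u)\big)/q(y)$ with respect to its unconditional law.

(ii) The vector $u$ has density $k_y(u)/q(y)$ with respect to its unconditional law. Given $u$,

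$$
a=\tilde a+\big(n_y(u)-\langle Z,\hat u\rangle\big)\,s\hat u,\qquad\tilde a=\alpha+sZ,\qquad\hat u=\frac{su}{S(u)}, \tag{3}
$$

where $Z$ is an independent standard Gaussian vector.

Fix $y_1<y_2$ and write

$$
\Delta=y_2-y_1,\qquad q_i=q(y_i),\qquad\ell_i=\ell(\sigma q_i),\qquad D=\frac{\ell_1}{q_2}+\frac{\ell_2}{q_1}.
$$

Under a new probability $\mathbb Q$, let $(a,u)$ and $(a',u')$ be independent, with the conditional laws given $Y=y_1$ and $Y=y_2$ respectively. Define

$$
A_1=G_a(u)-G_a(u'),\qquad A_2=F_{a'}(u')-F_{a'}(u),\qquad A_0=\Delta-A_1-A_2 .
$$

**Step 2: the two convex terms.** Let $r>0$. By (i) for the second network and (ii) for the first,

$$
\mathbb Q(A_2\ge r)=\frac1{q_1q_2}\,\mathbb E\Big[k_{y_1}(u)\,\mathbf 1\{F_{a'}(u')\ge F_{a'}(u)+r\}\,\gamma_{s_0}\big(y_2-\alpha_0-F_{a'}(u')+G_{a'}(u')\big)\Big],
$$

where, on the right, $a',u,u'$ are independent and have their unconditional laws.

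Fix $a'$ and $u$. The variables $F_{a'}(u')$ and $G_{a'}(u')$ involve disjoint sets of units, so they are independent. The first is a convex function of a Gaussian vector. Put

$$
p=\mathbb P\big(F_{a'}(u')\le F_{a'}(u)\,\big|\,a',u\big).
$$

We integrate over $F_{a'}(u')$, using Lemma 1(a) and $\int\gamma_{s_0}=1$, and obtain

$$
\mathbb Q(A_2\ge r)\le\frac1{rq_2}\,\mathbb E\Big[\frac{k_{y_1}(u)}{q_1}\,\ell(p)\Big].
$$

Given $a'$, the variable $p$ is a distribution function evaluated at a draw from the same distribution. Hence $\mathbb P(p\le t)\le t$, and $\mathbb E\,p^{-1/2}\le2$. The weight $k_{y_1}(u)/q_1$ has mean one and is at most $1/(\sigma q_1)$. Jensen's inequality for the weighted law therefore gives

$$
\mathbb E\Big[\frac{k_{y_1}(u)}{q_1}\,\ell(p)\Big]\le\sqrt{1+2\ln\frac2{\sigma q_1}}\le2\ell_1 .
$$

The same argument applies to $A_1$, after exchanging $F$ with $G$ and the first network with the second. Thus

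$$
\mathbb Q(A_1\ge r)+\mathbb Q(A_2\ge r)\le\frac{2D}r. \tag{4}
$$

**Step 3: the remainder.** Write $S=S(u)$, $S'=S(u')$, $n=n_{y_1}(u)$ and $n'=n_{y_2}(u')$. Let $h=u'-u$, so that $h_0=0$ and $|sh|\le S+S'$. We have

$$
A_1+A_2=\sum_{j\ge1}\big((a_j')^+-a_j^-\big)h_j .
$$

Condition on $u,u'$, and replace $a,a'$ by the vectors $\tilde a,\tilde a'$ of (3). Positive and negative parts are 1-Lipschitz. By the Cauchy-Schwarz inequality, the expected absolute change in the sum is therefore at most $(|n|+|n'|+2)\,|sh|$.

After the replacement, the terms of the sum are conditionally independent. Its conditional variance is at most $2|sh|^2$, and its conditional mean is

$$
\langle\alpha,h\rangle=\Delta-n'S'+nS .
$$

Consequently,

$$
\mathbb E_{\mathbb Q}\big[|A_0|\,\big|\,u,u'\big]\le|n|S+|n'|S'+\big(|n|+|n'|+2+\sqrt2\big)(S+S').
$$

Description (ii) gives

$$
\mathbb E_{\mathbb Q}S\le\frac{\gamma(0)}{q_1}\le\frac{0.4}{q_1},\qquad\mathbb E_{\mathbb Q}\big[|n|S\big]\le\frac{\gamma(1)}{q_1}\le\frac{0.25}{q_1},\qquad\mathbb E_{\mathbb Q}\,e^{n^2/2}\le\frac1{\sigma q_1}.
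$$

The last bound implies $\mathbb E_{\mathbb Q}|n|\le\sqrt2\,\ell_1$. The corresponding bounds hold for $S'$ and $n'$. Since $u$ and $u'$ are independent under $\mathbb Q$,

$$
\mathbb E_{\mathbb Q}|A_0|\le1.9\Big(\frac1{q_1}+\frac1{q_2}\Big)+0.6\,D\le3D. \tag{5}
$$

**Step 4: conclusion.** One of $A_0,A_1,A_2$ is at least $\Delta/3$. By (4), (5) and Markov's inequality, $1\le15D/\Delta$. That is,

$$
\Delta\,q_1q_2\le15\,(q_1\ell_1+q_2\ell_2).
$$

Since $t\,\ell(t)$ is increasing, (2) follows on dividing by $\max(q_1,q_2)$. □

The proof allows the incoming weights of each unit to be correlated with one another. It also allows $x$ to be the output of any deterministic feature extractor.

**The inequality is sharp up to its constant**

Take a single ReLU unit with output $(\kappa+N)^+$, where $\kappa\ge1$, and set $\sigma=\Phi(-\kappa)$. The atom at zero gives $q(0)\ge\gamma(0)$. The continuous part gives $q(\kappa)\ge\gamma(1)\,\mathbb P(|\sigma N|\le1)\ge1/5$. For the points $0$ and $\kappa$, the left side of (2) is thus at least $\kappa/5$, while the right side is at most $30\,\ell(\sigma/5)=O(\kappa)$. Letting $\kappa\to\infty$ shows that the growth of $\ell$ cannot be reduced.

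### 4.2 The best mean-field code

Suppose the learner makes a point prediction $m(x)$ and sends the residual, in units of $\sigma$, with a universal code for the integers (Elias, 1975). To leading order, the best expected length of this scheme is

$$
\Lambda=\inf_{m\text{ measurable}}\ \mathbb E_\nu\ln\Big(1+\frac{|y-m(x)|}\sigma\Big).
$$

The next result shows that the mean-field family has essentially the same power. The term $\ln\sigma$ only accounts for the unit in which $y$ is measured.

**Theorem 2.** *Under Assumption 2,*

$$
\Lambda-\tfrac12\ln(1+\Lambda)-4\ \le\ \inf_{\rho\in\mathcal M}\bar L(\rho)-\ln\sigma\ \le\ \Lambda+\ln(1+\Lambda)+9 .
$$

*The lower bound needs only Assumption 1 and $\Lambda<\infty$.*

Since $\Lambda\le\ln(1+\mathbb E|y|/\sigma)$, the two sides differ by $O(\ln\ln(1/\sigma))$ as $\sigma\to0$ with $\mathbb E|y|$ bounded. For the upper bound we need units that are rarely active.

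**Lemma 3.** *Let $r_0,\dots,r_K\ge\sigma$, and let $\varepsilon_0,\dots,\varepsilon_K>0$ have sum at most $1/4$. There is a centered variable $\Xi$, which is a fixed linear combination of ReLU units with independent Gaussian biases and no inputs, such that $\mathbb E\,\Xi^2\le36\sum_j\varepsilon_jr_j^2$ and the density $q_\Xi$ of $\Xi+\sigma N$ satisfies*

$$
q_\Xi(t)\ge\tfrac12\gamma_\sigma(t)\quad\text{for all }t,\qquad q_\Xi(t)\ge\frac{\varepsilon_j}{60\,r_j}\quad\text{for }|t|\le r_j. \tag{6}
$$

*Proof.* For $0<\varepsilon\le1/4$, define $\kappa>0$ by $\Phi(-\kappa)=\varepsilon$, and let $\xi=(1+\kappa)(N-\kappa)^+$. The usual bounds on Mills' ratio give, for $v\ge0$,

$$
\frac{\Phi(-v)}{\gamma(v)}\le\min\Big(\sqrt{\frac\pi2},\frac1v\Big)\le\frac3{1+v}.
$$

So the hazard rate of $\xi$ on $(0,\infty)$ is at least $1/3$. Hence $\mathbb P(\xi>t)\le\varepsilon e^{-t/3}$ and $\mathbb E\,\xi^2\le18\varepsilon$. Given $\xi>0$, the density of $\xi$ at $t\in(0,1]$ is

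$$
\frac{\gamma\big(\kappa+t/(1+\kappa)\big)}{(1+\kappa)\,\Phi(-\kappa)}\ge\frac{e^{-3/2}}3\ge\frac1{14}.
$$

Take independent variables $\xi_j,\xi_j'$ of this form with parameters $\varepsilon_j$, and set $\Xi=\sum_jr_j(\xi_j-\xi_j')$. The moment bound follows by independence.

All the units are off with probability at least $1/2$, which gives the first inequality in (6). A given unit of index $j$ is the only active one with probability at least $\varepsilon_j/2$. So the law of $\Xi$ dominates $\varepsilon_j/(28r_j)$ times Lebesgue measure on $[-r_j,r_j]$. For $|t|\le r_j$ we have $\mathbb P(|t-\sigma N|\le r_j)\ge\Phi(2)-\frac12>\frac{28}{60}$, which gives the second inequality. □

*Proof of Theorem 2.* For a point predictor $m$, write $W=\ln(1+|y-m(x)|/\sigma)$.

For the lower bound, let $m(x)$ be the smallest maximizer of $p_\rho(\cdot|x)$. It exists because this density is continuous and vanishes at infinity. Put $t=\sigma p_\rho(y|x)\le1$. Theorem 1 and the monotonicity of $\ell$ give $te^W\le31\,\ell(t)$. If $t\ge e^{-W}$, then $\ell(t)\le\sqrt{1+W}$. If $t<e^{-W}$, then $te^W<1$. In both cases,

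$$
-\ln p_\rho(y|x)\ge\ln\sigma+W-\tfrac12\ln(1+W)-\ln31 .
$$

The right side is convex and increasing in $W$, and $\mathbb EW\ge\Lambda$. The lower bound follows from Jensen's inequality.

For the upper bound, it suffices to consider bounded $m$. Indeed, clipping $m$ to a large symmetric interval leaves a residual of size at most $\max(|y|,|y-m|)$, so dominated convergence applies. Let $A=\mathbb EW$ and $\beta=(1+A)/(2+A)$. We use the predictor $m(x)+\Xi$ with

$$
r_j=\sigma e^{j+1},\qquad\varepsilon_j=\tfrac14(1-\beta)\beta^j,\qquad0\le j\le K .
$$

If $\lfloor W\rfloor=j\le K$, then $|y-m(x)|\le r_j$. By (6) and $\ln(1/\beta)\le1/(1+A)$, the code-length is at most

$$
\ln\sigma+W+1+\ln240+\ln(2+A)+\frac W{1+A}.
$$

If $\lfloor W\rfloor>K$, it exceeds $\ln\sigma$ by at most $\ln(2\sqrt{2\pi})+(y-m(x))^2/(2\sigma^2)$. This quantity is integrable, so its contribution vanishes as $K\to\infty$. Hence

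$$
\inf_{\rho\in\mathcal M}\bar L(\rho)\le\ln\sigma+A+\ln(1+A)+2+\ln480 .
$$

It remains to let $A\downarrow\Lambda$. □

**The mean-field gap is small for unimodal data**

**Corollary 1.** *Under Assumption 2, suppose that each conditional density $\nu(\cdot|x)$ is at most $1/\sigma$ and is unimodal about a measurable function $m(x)$. Then $\Gamma(\mathcal M)\le\ln(1+\Lambda)+10$.*

*Proof.* Unimodality gives $|y-m(x)|\,\nu(y|x)\le1$. Hence $\nu(y|x)\le2/(\sigma+|y-m(x)|)$, and $H(\nu)\ge\ln\sigma+\Lambda-\ln2$. We subtract this from the upper bound of Theorem 2. □

The scale and shape of the noise may here depend on $x$ in an arbitrary way. With bounded second moments, the cost is still only $O(\ln\ln(1/\sigma))$.

## 5 Learning from multimodal data

We now turn to data of the kind used in Masegosa's Figure 6.

**Assumption 3.** *The response is $y=g_I(x)+\sigma N$, where $0<\sigma\le1$ and $x,I,N$ are independent. The index $I$ takes the values $1,\dots,k$, with $k\ge2$ and probabilities $\lambda_1\ge\dots\ge\lambda_k>0$. The curves $g_i$ are measurable and bounded in absolute value by some $R\ge1$. Their separation $\delta(x)=\min_{i\ne l}|g_i(x)-g_l(x)|$ satisfies $\mathbb E|\ln\delta(x)|<\infty$.*

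The curves may cross. For example, the assumption covers distinct sinusoids when $x$ is uniform on an interval.

In this section, $O(1)$ terms may depend on the curves, their weights and the law of $x$, but not on $\sigma$. The entropy $H(\nu)$ lies between $\frac12\ln(2\pi e\sigma^2)$ and that number plus $\ln k$, so

$$
H(\nu)=\ln\sigma+O(1). \tag{7}
$$

Both lower bounds below start from the same observation. For a predictive density $q$ at $x$, put $\tilde q=q*\gamma_\sigma$. Jensen's inequality, applied to the noise in the data, gives

$$
\mathbb E_\nu[-\ln q(y)\mid x]\ge-\sum_{i=1}^k\lambda_i\ln\tilde q\big(g_i(x)\big). \tag{8}
$$

Passing from $q$ to $\tilde q$ amounts to adding independent Gaussian noise to the output bias. This preserves $\mathcal M$ and $\mathcal M_E$.

### 5.1 Variational and ensemble learning

**Theorem 3.** *Under Assumptions 2 and 3, for $1\le E\le k$,*

$$
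\Gamma(\mathcal M_E)=(1-\lambda_1-\dots-\lambda_E)\ln\frac1\sigma+O(1).
$$

*Moreover, $\Gamma(\mathcal A)=0$, and this value is approached by weighted ensembles of $k$ networks. In particular, the mean-field gap is $(1-\lambda_1)\ln(1/\sigma)+O(1)$. The lower bound on $\Gamma(\mathcal M_E)$ holds with Assumption 1 in place of Assumption 2.*

*Proof.* For the lower bound, fix $x$. The density $\tilde q$ is a convex combination of densities $q_1,\dots,q_E$, each of which satisfies Theorem 1. Assign each curve $i$ to a component $s$ which maximizes $q_s(g_i(x))$. Then $\tilde q(g_i(x))\le q_s(g_i(x))$.

Consider the group of curves assigned to a component $s$, if it is not empty. Call its *leader* a curve $i$ of the group with the largest value of $q_s(g_i(x))$, and put $t=\ell(\sigma q_s(g_i(x)))^2\ge1$. Then

$$
-\ln q_s(g_i(x))=\ln\sigma+t-1 .
$$

By Theorem 1, every other curve $l$ of the group satisfies

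$$
-\ln q_s(g_l(x))\ge\ln\delta(x)-\ln30-\tfrac12\ln t .
$$

So the group contributes to the right side of (8) at least

$$
\lambda_i\ln\sigma+\big(\lambda_kt-\tfrac12\ln t\big)-|\ln\delta(x)|-5 .
$$

The bracket is bounded below by a constant that depends only on $\lambda_k$. There are at most $E$ leaders, and $\ln\sigma\le0$. Summing over the groups and averaging over $x$ gives

$$
\bar L(\rho)\ge(\lambda_1+\dots+\lambda_E)\ln\sigma-O(1).
$$

Together with (7), this is the lower bound.

For the upper bound, take $\Xi$ from Lemma 3 with the single scale $r_0=3R$ and a parameter $\varepsilon\le1/4$. Let $m$ be any measurable function with $|m|\le R$. If $|y-m(x)|>3R$, then $|y-m(x)|\le3\sigma|N|$, where $N$ is the noise in the data. The two inequalities in (6) therefore give, in all cases,

$$
-\ln q_\Xi\big(y-m(x)\big)\le\ln\frac{180R}\varepsilon+\frac92N^2. \tag{9}
$$

Set $\varepsilon=1/4$, and mix the predictors $g_1+\Xi,\dots,g_E+\Xi$ with equal weights. If $I\le E$, the first inequality in (6) bounds the code-length by $\ln\sigma+N^2/2+O(1)$. If $I>E$, then (9) bounds it by $9N^2/2+O(1)$. Taking expectations gives the upper bound.

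Finally, the random predictor which equals $g_i$ with probability $\lambda_i$ reproduces $\nu(y|x)$ exactly. By Lemma 2, ensembles of $k$ networks approach its code-length. □

Each mean-field component thus codes one curve at full resolution, however wide it is. Learning the noise level does not help. If the likelihood has any positive deterministic variance $\sigma'(x)^2$, then at each $x$ that variance can be absorbed into the output bias of $\tilde q$, and the proof of the lower bound is unchanged.

### 5.2 Learning by minimizing second-order bounds

Let $\bar g=\sum_i\lambda_ig_i$ be the regression function, and let $L^*$ be the infimum of $\bar L_J$. Under Assumption 2, single networks approximate $\bar g$, so

$$
\bar L_J(\rho)=L^*+\frac{\mathbb E_\nu\mathbb E_\rho\big(f_\theta(x)-\bar g(x)\big)^2}{2\sigma^2}. \tag{10}
$$

For $c>0$, define $\mathcal N_c=\{\rho\in\mathcal A:\bar L_J(\rho)\le L^*+c\}$. These sets describe the near-minimizers of the second-order bounds. Indeed, let $\mathcal Q$ be $\mathcal A$ or $\mathcal M$, both of which contain all single networks. Inequality (1) has two consequences:

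- Every $\rho$ which minimizes $\bar L_{J^2}$ over $\mathcal Q$ to within $\eta\ge0$ belongs to $\mathcal N_{1+\eta}$.
- Every $\rho\in\mathcal Q\cap\mathcal N_c$ minimizes $\bar L_{J^2}$ over $\mathcal Q$ to within $1+c$.

We first bound the predictive density far from the point around which it is concentrated.

**Lemma 4.** *Fix $x$ and $m\in\mathbb R$. Let $q=p_\rho(\cdot|x)$, and suppose that $v^2=\sigma^2+\mathbb E_\rho(f_\theta(x)-m)^2$ is finite. Then, for $y\ne m$,*

$$
q(y)\le\frac C\sigma\Big(\frac v{|y-m|}\Big)^\chi
$$

*with $\chi=2$. If $\rho\in\mathcal M$ and Assumption 1 holds, the same is true with $\chi=3$.*

*Proof.* Write $f=f_\theta(x)$, so that $q(y)=\mathbb E\,\gamma_\sigma(y-f)$. After changing signs if necessary, $r=y-m>0$.

On the event $f-m<3r/4$, the integrand is at most $\gamma_\sigma(r/4)\le C\sigma^{-1}(\sigma/r)^\chi$ for both values of $\chi$. The complementary event has probability at most $Cv^2/r^2$, and the integrand never exceeds $1/\sigma$. This proves the first claim.

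Now let $\rho\in\mathcal M$, and discard the units with $a_j=0$ almost surely. Since $f$ is a square-integrable sum of independent terms, each remaining $u_j$ has finite variance. Let $M$ and $V^2=\sum_ja_j^2\operatorname{Var}u_j$ be the mean and variance of $f$ given the output weights and the output bias. Then

$$
v^2=\sigma^2+\mathbb E(M-m)^2+\mathbb EV^2 .
$$

Every Gaussian variable $X$, centered or not, satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Applying this to $M-m$ and to each $a_j$ gives $\mathbb E(M-m)^4\le3v^4$ and $\mathbb EV^4\le3v^4$. In particular, both third absolute moments are at most $3v^3$.

Given the output layer, $f-M=F-G$, where $F$ and $G$ are independent, centered, convex functions of Gaussian vectors, with variances at most $V^2$. If $f-m\ge3r/4$, one of the following events occurs:

$$
\{M-m\ge r/4\},\qquad\{G\le-r/4\},\qquad\{V\ge r/8\},\qquad\{F\ge r/4,\ V<r/8\}.
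$$

By Markov's inequality and Lemma 1(c), the first three have probability at most $Cv^3/r^3$. They contribute at most $Cv^3/(\sigma r^3)$ to $q(y)$.

For the fourth, a median of $F$ lies within one standard deviation of its mean, and so below $r/8$. By Lemma 1(b), the conditional density of $F$ on $[r/4,\infty)$ is at most

$$
\frac{\mathbb P(F>r/8\mid a)}{r/8}\le\frac{512\,V^2}{r^3}.
$$

Integrating $\gamma_\sigma$ against this density, and then averaging, shows that the fourth event contributes at most $512\,v^2/r^3\le512\,v^3/(\sigma r^3)$. □

**Theorem 4.** *Suppose that Assumptions 2 and 3 hold, and that $\bar\delta(x)=\min_i|g_i(x)-\bar g(x)|$ satisfies $\mathbb E|\ln\bar\delta(x)|<\infty$. The last condition is automatic when $k=2$. For every fixed $c>0$,*

$$
\Gamma(\mathcal N_c)=2\ln\frac1\sigma+O(1),\qquad\Gamma(\mathcal M\cap\mathcal N_c)=3\ln\frac1\sigma+O(1),
$$

*where the bounded terms may also depend on $c$.*

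*Proof.* For the lower bounds, apply Lemma 4 to $\tilde q$ with $m=\bar g(x)$. Here $v(x)^2=2\sigma^2+\mathbb E_\rho(f_\theta(x)-\bar g(x))^2$. By (10), $\mathbb E\,v(x)^2\le2(1+c)\sigma^2$, so $\mathbb E\ln v(x)\le\ln\sigma+O(1)$. Inequality (8) gives

$$
\bar L(\rho)\ge\ln\sigma+\chi\,\mathbb E\ln\bar\delta(x)-\chi\,\mathbb E\ln v(x)-C\ge\ln\sigma+\chi\ln\frac1\sigma-O(1),
$$

with $\chi=2$ in general and $\chi=3$ on $\mathcal M$. It remains to subtract (7).

For the first upper bound, use the predictor which equals $\bar g$ with probability $1-\varepsilon$ and $g_i$ with probability $\varepsilon\lambda_i$, where $\varepsilon=\min\{1,\,c\sigma^2/(4R^2)\}$. Its predictive density is at least $\varepsilon\,\nu(y|x)$. So its excess code-length is at most $\ln(1/\varepsilon)=2\ln(1/\sigma)+O(1)$.

For the second, use $\bar g+\Xi$, with the single scale $r_0=3R$ and $\varepsilon=\min\{1/4,\,c\sigma^2/(324R^2)\}$. By (9), its expected code-length is at most $2\ln(1/\sigma)+O(1)$. By (7), its excess is at most $3\ln(1/\sigma)+O(1)$.

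Both predictors have mean squared distance at most $c\sigma^2$ from $\bar g$. By (10) they satisfy $\bar L_J\le L^*+c/2$, so sufficiently close network approximations belong to $\mathcal N_c$. □

Theorems 3 and 4 give the table in the introduction. The lower bounds of Theorem 4 apply in particular to exact minimizers of $\bar L_{J^2}$, when these exist. We do not claim that exact minimizers attain the upper bounds.

### 5.3 Closing the mean-field gap

Small changes to the setting remove the gap. The first two below use the idea of Farquhar et al. (2020) of treating one Gaussian weight as an extra input. Part (b) is a code-length version of their universality result.

**Lemma 5.** *Under Assumptions 2 and 3, the infimum of the excess code-length becomes zero after any one of the following changes to $\mathcal M$.*

*(a) The hidden biases are allowed a covariance matrix of rank one.*

*(b) The network has two hidden layers.*

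*(c) The activation is replaced by $\tanh$, provided that $k=2$ and $g_2-g_1$ is constant.*

*Proof.* Let $\zeta$ be standard normal, and choose a function $\iota$ with $\mathbb P(\iota(\zeta)=i)=\lambda_i$. The predictor $g_{\iota(\zeta)}(x)$ has zero excess code-length. By Hornik's theorem it is an $L^2$ limit of networks

$$
b+\sum_ja_j\,\varphi(w_j\cdot x+b_j+c_j\zeta).
$$

Their hidden biases $b_j+c_j\zeta$ have covariance of rank at most one, which proves (a).

For (b), let a first ReLU layer compute $x_l^+$ and $(-x_l)^+$ for each coordinate $l$, together with $(\zeta+t)^+$. Since $(\zeta+t)^+-t\to\zeta$ in $L^2$ as $t\to\infty$, a deterministic second layer approximates the networks above. Softplus units are handled by rescaling.

For (c), choose $\kappa$ with $\Phi(\kappa)=\lambda_1$, and let $t\to\infty$ in

$$
g_1(x)+\tfrac12(g_2-g_1)\big(1+\tanh(t(\zeta-\kappa))\big).
$$

The function $g_1$ is approximated by deterministic $\tanh$ units. In each case Lemma 2 concludes the proof. □

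## 6 Related Work

### 6.1 Tighter Jensen Bounds

Futami et al. (2021) give a second-order Jensen inequality based on the variance of the loss. Morningstar et al. (2022) give multi-sample bounds which approach $\bar L$. Lai & Yao (2024) optimize predictive scores directly over a variational family. The lower bound of Theorem 3 applies to all these objectives when they are optimized over $\mathcal M$.

McLatchie et al. (2025) optimize over all distributions, and argue that a fixed variational family leaves an approximation error. Theorems 2 and 3 measure this error for the family and architecture used by Masegosa.

### 6.2 Expressiveness of Mean-Field Networks

The closest earlier result is due to Foong et al. (2020). For ReLU networks with one hidden layer, they bound the mean-field predictive variance on certain line segments by the sum of its values at the endpoints. Their result relates second moments at different inputs, and does not restrict the shape of the distribution at a single input. For instance, two parallel curves have constant conditional variance, which $\mathcal M$ can match, and yet Theorem 3 gives them an unbounded gap as $\sigma\to0$. In the other direction, Corollary 1 limits what their obstruction can cost in code-length on unimodal data.

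With two hidden layers, Foong et al. prove universality for means and variances, and Farquhar et al. (2020) prove it for predictive distributions. Morningstar et al. (2022) observe bimodal predictions from a Gaussian posterior on a three-layer network. Theorem 1 shows that, with convex activations, one hidden layer fails to be universal even at a single input.

Coker et al. (2022) and Sheng et al. (2025) prove collapse results for minimizers of the usual variational objective. Theorem 1 concerns every member of the family.

### 6.3 Gaussian Inequalities

Ehrhard's inequality is a standard tool for studying one convex function of a Gaussian vector (Paouris & Valettas, 2018; Valettas, 2019). Theorem 1 treats sums of independent convex functions with Gaussian coefficients of either sign, with a constant that does not depend on the number of terms. A direct induction on unimodality is not available. A single ReLU unit can already be bimodal, and convolutions of unimodal laws can have any number of modes (Sato, 1993).

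## 7 Conclusions and Future Works

For one-hidden-layer networks with convex activations, Gaussian mean-field learning faces a gap that remains after the Kullback-Leibler, Jensen and PAC-Bayes gaps have been closed. With ReLU or softplus units and two equally likely, separated curves, the population second-order bounds leave an excess code-length of at least $3\ln(1/\sigma)-O(1)$. The exact objective reduces it to $\frac12\ln(1/\sigma)+O(1)$. Any further improvement in the coefficient requires a different posterior family or architecture.

Our constants are too large to account for the particular numbers in Masegosa's experiment, and our upper bounds do not limit the width. We have not determined the optimal coefficients of $\ln(1+\Lambda)$ in Theorem 2. It would also be useful to find the gap for vector-valued outputs, and for activations such as GELU, which are neither convex nor bounded.
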